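# Counters and Sums in LTL$_f$ Modulo Linear Arithmetic: A Dichotomy for Loop Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study satisfiability of LTL$_f$ modulo theories (LTL$_f^{MT}$) over linear integer and real arithmetic. The decidable fragments of Geatti, Gianola, Gigante and Winkler rest on finite memory, a property that a single counter or running sum can destroy.

We introduce a decidable condition, called summability, on the loops of the automaton of a formula. It depends only on the *pattern* of a loop: which variables are copied, compared, accumulated, or related by arbitrary constraints. Summable formulas can combine nested sums, order comparisons between reals, and bounded lookback. We show that the relation between their first and last states is effectively definable in linear arithmetic, so their satisfiability is decidable. We then prove that the condition is exact for patterns. If variables may stand for tuples of numbers, every pattern that is not summable gives an undecidable problem, already for automata with one cycle.

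## 1 Introduction

Linear temporal logic [24] and its finite-trace variant LTL$_f$ [8] are standard specification languages in verification, planning and business process management. Many systems in these areas handle unbounded numeric data, which propositional logics cannot describe. In LTL$_f$ modulo theories (LTL$_f^{MT}$) [14], propositions become first-order formulas over a background theory, and may relate the current value of a variable to its next value.

The price is that satisfiability is undecidable, already over linear arithmetic. Geatti, Gianola, Gigante and Winkler [15] asked which fragments are decidable. They gave a tableau that terminates on formulas with *finite memory*, whose histories induce only finitely many constraints on the current state, and derived five decidable fragments from it. Variants of these fragments underlie recent results on synthesis [27] and monitoring [16].

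However, these fragments exclude one of the most common uses of arithmetic in a process: counting events or adding up amounts. Inside a loop, the constraint $\bigcirc s=s+y$ creates dependency chains of unbounded length and, in general, infinitely many histories. Some formulas of this kind are harmless, while others simulate Turing machines. We want to know where the boundary lies.

In this paper we determine it in terms of the way variables interact. A loop can have two kinds of long-lived variables. A *parameter* is never changed, but may be read in every iteration. A *total* is never read, but may be added to in every iteration. We remove both from the dependency graph of the infinitely repeated loop and examine the connected components that remain. The loop is *summable* if

- its infinite components contain only monotonicity and periodicity constraints, and
- no component connects a parameter to a total.

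Our results are for linear arithmetic over integers, reals, or both.

1. **Decidability** (Theorems 1 and 2). If all loops of an automaton are summable, its input-output relation is effectively definable, so satisfiability is decidable. Whether all loops are summable is decidable too.
2. **Scope** (Proposition 2, Corollary 1). Summable formulas include the linear arithmetic instances of all five fragments of [15], with bounded lookback measured on the automaton. They also include formulas with nested sums that lack finite memory. For summable automata, Büchi acceptance on infinite traces is decidable as well.
3. **Optimality** (Theorem 3). Take *any* loop that is not summable and keep only its pattern, leaving free the formulas that fill it and the number of coordinates of each variable. Then satisfiability is undecidable for automata with one cycle of that pattern.

Thus patterns have exactly two sources of undecidability. A loop that violates the first condition can simulate a counter machine, and one that violates the second can multiply. The positive result needs no flatness assumption: loops may be nested and interleaved freely, although the condition examines only one periodic word at a time.

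Section 2 gives the background, and Section 3 defines summability. Section 4 proves the positive results, and Section 5 the matching undecidability. Section 6 discusses related work and open questions.

## 2 Background

**The logic.** LTL$_f^{MT}$ formulas are built from first-order formulas with $\wedge$, $\vee$, strong and weak tomorrow $\mathsf X$ and $\widetilde{\mathsf X}$, until $\mathsf U$, and release $\mathsf R$. They are evaluated on finite sequences of assignments to a finite set $V$ of data variables. The terms $\bigcirc x$ and $\widetilde\bigcirc x$ denote the next value of $x$. In the last instant, an atom containing $\bigcirc$ is false, and one containing $\widetilde\bigcirc$ but not $\bigcirc$ is true.

The *iteration conditions* of a formula are the literals in left arguments of $\mathsf U$ and right arguments of $\mathsf R$. The five fragments of [15] consist of the formulas:

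- (NCS) without next values;
- (FX) whose only temporal operators are $\mathsf F$, $\mathsf X$ and $\widetilde{\mathsf X}$;
- (BL) with bounded lookback, meaning that simple paths in their dependency graphs have bounded length once equal variables are identified;
- (MC) whose iteration conditions are monotonicity constraints;
- (IPC) whose iteration conditions are integer periodicity constraints.

**Linear arithmetic.** We work in the first-order theory of $(\mathbb R,\mathbb Z,+,<,0,1)$, which is decidable [26] and includes LIA and LRA. On finite traces, replacing $\mathbb R$ by $\mathbb Q$ makes no difference. *Definable* means definable in this theory, and we identify equivalent formulas. We allow a data variable to be a tuple of integer and real *coordinates*.

Let $\odot\in\{<,=,>\}$, and let $k$ be a constant. A *comparison* is a first-order formula all of whose atoms are

- monotonicity constraints $x\odot y$ or $x\odot k$ on reals, or
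- periodicity constraints $x=y$, $x\odot k$, $x\equiv_m k$ or $x\equiv_m y+k$ on integers.

**Lemma 1.** *For fixed finite sets of constants, moduli and free variables, there are finitely many comparisons up to equivalence.*

*Proof.* Consider the increasing bijections of the real sort that fix the constants, and the permutations of the integer sort that preserve residues and positions relative to the constants. These maps preserve all the comparisons, and they have finitely many orbits on tuples of a given length. ∎

For $X,Y\subseteq\mathbb R^n$, let $X+Y=\{x+y\mid x\in X,\ y\in Y\}$, and let $X^*$ be the set of finite sums of elements of $X$, including $0$. The next fact is known in essence from [23].

**Lemma 2.** *If $X$ is definable, then $X^*$ is effectively definable.*

*Proof.* See the Appendix. ∎

**Factorisation forests.** Let $\tau:\Sigma^+\to S$ be a morphism into a finite semigroup. For $s\in S$, let $L_{s,0}$ be the set of letters with image $s$, and put

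$$L_{s,h+1}=L_{s,h}\ \cup\bigcup_{s_1s_2=s}L_{s_1,h}\,L_{s_2,h}\ \cup\ (L_{s,h})^+,$$

where the last term is present only if $ss=s$.

**Proposition 1** (Simon [25]). *For every $s\in S$, we have $\tau^{-1}(s)=L_{s,\,9|S|}$.*

## 3 Summable loops

We write $x'$ for the next value of $x$. Some variables in $V$ are designated as *accumulators*.

**Definition 1 (Block).** A *block* $b$ consists of:

- a set $\mathrm{run}(b)$ of *running* accumulators, where the variables $x,x'$ with $x\notin\mathrm{run}(b)$ are called the *ports* of $b$;
- a set of *copies* $y=z$ between ports of the same sort, not involving accumulators;
- finitely many *constraints*, each with a *scope* (a set of ports), a *label* and a *kind*.

There are three kinds. The label of a *comparison* is a comparison over its scope. The label of a *general* constraint is any formula over its scope. The label of an *update* is any formula over its scope and a vector of increments $\delta=(\delta_x)_{x\in\mathrm{run}(b)}$. A block has an update if and only if $\mathrm{run}(b)\ne\emptyset$.

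A *step* is a block with at most one update. A *test* is a comparison whose scope is a single port.

The relation $[\![b]\!]$ holds between two assignments if they satisfy the copies and the non-update labels, and each update $c$ is satisfied by some vector $\delta^c$ such that $x'-x=\sum_c\delta^c_x$ for all running $x$. For a word $w$ of blocks, $[\![w]\!]$ is the composition of their relations. For a set of words, it is the union.

An *automaton* is a finite automaton whose transitions carry steps. We assume that every state lies on an accepting path. Its *summary* is the union of $[\![w]\!]$ over the accepted non-empty words, and it is *satisfiable* if the summary is non-empty. A *loop* is a non-empty word read on a path from a state to itself.

**From formulas to automata.** We use the tableau rules of [14]. States are sets of formulas, and the initial state is $\{\phi\}$. From a state we split conjunctions, choose disjuncts, and unfold

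$$\psi\,\mathsf U\,\chi\ \text{ to }\ \chi\vee(\psi\wedge\mathsf X(\psi\,\mathsf U\,\chi)),\qquad \psi\,\mathsf R\,\chi\ \text{ to }\ (\psi\wedge\chi)\vee(\chi\wedge\widetilde{\mathsf X}(\psi\,\mathsf R\,\chi)).$$

Each resulting set $\Delta$ gives a transition to $\{\psi\mid\mathsf X\psi\in\Delta\text{ or }\widetilde{\mathsf X}\psi\in\Delta\}$, carrying the first-order formulas of $\Delta$. If $\Delta$ has no $\mathsf X$-formula, it also gives a transition to a final state, carrying these formulas as evaluated in the last instant. We discard unsatisfiable transitions and useless states.

A transition is read as a step as follows. An accumulator $x$ runs if $x'$ occurs, and $x$ and $x'$ occur only through the difference $x'-x$. The formulas that mention running accumulators are conjoined into the update. Every other formula is a copy if possible, otherwise a comparison if possible, and otherwise general.

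By the semantics of the temporal operators, $\phi$ is satisfiable if and only if its automaton is. Conversely, an automaton can be written as a formula by adding a program counter that occurs only in tests.

**Two operations.** To *fuse* some constraints is to replace them by a single one. Its scope is the union of their scopes, and its kind is their greatest kind in the order comparison $<$ general $<$ update. Its label is the conjunction of their labels, except that increments are added: it says that $\delta$ is a sum of vectors satisfying the respective updates.

For $S\subsetneq\mathrm{run}(b)$, the *restriction* $b|_S$ has running set $S$. To obtain it, fuse all updates of $b$. Then, for each $x\in\mathrm{run}(b)\setminus S$, add $x$ and $x'$ to the scope and replace $\delta_x$ by $x'-x$. If $S=\emptyset$, the resulting constraint is declared general. For $S=\mathrm{run}(b)$ we put $b|_S=b$. In both cases $[\![b|_S]\!]=[\![b]\!]$.

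**Definition 2 (Dependency graph).** Let $w=(b_i)$ be a finite or bi-infinite word of blocks. Its *totals* are the elements of $\mathrm{run}(w)=\bigcap_i\mathrm{run}(b_i)$. Every other variable $x$ has an *occurrence* $x^i$ at each position $i$, and $x,x'$ in $b_i$ denote $x^i,x^{i+1}$. A *value* is a class of occurrences under the equivalence generated by the copies.

The vertices of the bipartite graph $G(w)$ are the values and the constraints of the blocks $b_i|_{\mathrm{run}(w)}$. Each constraint is adjacent to the values in its scope.

**Definition 3 (Summability).** Let $u$ be a non-empty finite word, and let $u^{\mathbb Z}$ be its bi-infinite repetition. The *parameters* of $u$ are the infinite values of $G(u^{\mathbb Z})$. The *threads* are the connected components left after deleting the parameters. The word $u$ is *summable* if:

- **(S1)** every constraint in an infinite thread is a comparison;
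- **(S2)** no thread that contains an update is adjacent to a parameter.

An automaton is summable if all its loops are. A formula is summable if its automaton is, for some choice of accumulators.

The *pattern* of a block or word is obtained by erasing labels and sorts. Summability depends only on the pattern, and is unchanged by powers and cyclic shifts. It is also unchanged by adding or deleting tests, since a test has only one neighbour.

**Example 1.** A shop adds item prices $y$ to a subtotal $s$. At each payment, it adds the discounted subtotal to a grand total $g$. Time $t$ must stay below a deadline $d$. Over the reals, let

$$\begin{aligned}
\mathit{item}&:=1\le y\le50\ \wedge\ \bigcirc s=s+y\ \wedge\ \bigcirc g=g,\\
\mathit{pay}&:=100\le s\le110\ \wedge\ \bigcirc s=0\ \wedge\ \bigcirc g=g+0.9\,s,\\
\mathit{tick}&:=t<\bigcirc t\ \wedge\ t<d\ \wedge\ \bigcirc d=d,\\
\psi&:=s=0\ \wedge\ g=0\ \wedge\ \big(((\mathit{item}\vee\mathit{pay})\wedge\mathit{tick})\ \mathsf U\ (g=150)\big).
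\end{aligned}$$

After $n$ payments $g\in[90n,99n]$, so $\psi$ is unsatisfiable. The tableau of [15] is infinite on $\psi$. After $n$ items and no payment, the history gives $s\in[n,50n]$, which entails no earlier history.

Take $s$ and $g$ as accumulators. In a loop that contains a payment, $g$ is the only total and $d$ the only parameter. Each order forms a finite thread. The occurrences of $t$ form an infinite thread of comparisons, and no thread with an update is adjacent to $d$. In a loop of items alone, $s$ is a total too, and the conditions again hold. Hence $\psi$ is summable.

Replacing $\bigcirc s=0$ by $\bigcirc s=s-100$ joins all orders into one thread and violates (S1). Replacing $y\le50$ by $y\le d$ violates (S2).

Accumulators that run together always share the update of a step, and so are linked in the graph. Some such link is necessary, since they can communicate through the control flow. For instance, a machine with two integer counters and zero tests $x=0\wedge x'=0$ needs no atom that mentions both counters.

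## 4 A decidable fragment

We first compress a word into one block that retains its dependency structure. We then show how to iterate blocks with a common summable pattern, and extend this to all words by Proposition 1.

**Definition 4 (Reduct).** Let $w=b_0\cdots b_{n-1}$ with $n\ge1$. A value of $G(w)$ is *outer* if it has an occurrence at position $0$ or $n$, and *inner* otherwise. A *cell* is a connected component of $G(w)$ without its outer values that contains a constraint.

The block $\mathrm{red}(w)$ has running set $\mathrm{run}(w)$, and its ports $x,x'$ stand for $x^0,x^n$. Its copies equate all ports with the same value. Its constraints are obtained in two stages:

1. Fuse each cell and quantify its inner values existentially. Name each adjacent outer value by its first port, in a fixed order of the ports.
2. Fuse constraints that have the same kind and scope.

A block is *reduced* if it equals its reduct. For a fixed $V$, reduced blocks have finitely many patterns. The pattern of $\mathrm{red}(w)$ depends only on that of $w$.

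**Lemma 3.** *For a non-empty word $w$ and arbitrary finite words $w_1,w_2$:*

1. $[\![\mathrm{red}(w)]\!]=[\![w]\!]$;
2. $\mathrm{red}(w_1\,w\,w_2)=\mathrm{red}(w_1\,\mathrm{red}(w)\,w_2)$;
3. *$w$ is summable if and only if $\mathrm{red}(w)$ is.*

*Proof.* See the Appendix. ∎

By item 2, reduced patterns form a finite semigroup, in which the product of two patterns is the pattern of the reduct of their concatenation.

A reduced block has at most one update with empty scope, which we call *closed*. Its label is simply a set of increment vectors. Let $K(w)$ be this set for $\mathrm{red}(w)$, or $\{0\}$ if there is no closed update. Let $\mathrm{core}(w)$ be $\mathrm{red}(w)$ with the label of its closed update, if any, replaced by $\delta=0$.

The next lemma is the key step. It says that a summable iteration has finite memory except in this one label.

**Lemma 4 (Finitely many cores).** *Let $F$ be a finite set of reduced blocks with the same summable pattern $e$. Then $\{\mathrm{core}(w)\mid w\in F^+\}$ is finite.*

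*Proof.* Up to shifts, $G(e^{\mathbb Z})$ has finitely many vertices, hence finitely many finite threads. Choose $B$ such that each finite thread, including all occurrences in its values, lies within $B$ consecutive positions. Let $r$ be the number of constraints of $e$.

Let $w\in F^n$, and identify its constraints with those of $e^{\mathbb Z}$ between positions $0$ and $n$. An inner value of $w$ takes part in no copy outside this range, so it is a finite value of $G(e^{\mathbb Z})$. Therefore every cell $C$ of $w$ lies in a thread $\widehat C$. We show that each label of $\mathrm{core}(w)$ belongs to a finite set that does not depend on $w$.

*Comparisons.* Their labels use only constants and moduli from $F$, so Lemma 1 applies.

*General constraints.* If $C$ contains a constraint other than a comparison, then $\widehat C$ is finite by (S1). Thus $C$ has at most $Br$ constraints, all taken from $F$, and the first stage turns it into one of finitely many constraints. A general label of $\mathrm{red}(w)$ is a conjunction of such labels. Since conjunction is idempotent, there are finitely many possibilities.

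*Updates with non-empty scope.* Suppose that $C$ contains an update and is adjacent to an outer value. By (S2), the value of $G(e^{\mathbb Z})$ containing that outer value is not a parameter, so it belongs to $\widehat C$. It has an occurrence at position $0$ or $n$. As $\widehat C$ is finite, $C$ lies within $B$ positions of an end of $w$. Hence there are at most $2Br$ such cells. An update of $\mathrm{red}(w)$ with non-empty scope is thus the fusion of at most $2Br$ constraints from a finite set. ∎

**Lemma 5 (Acceleration).** *Let $F$ and $e$ be as in Lemma 4, and suppose $ee=e$. One can compute a finite set $F'$ of reduced blocks of pattern $e$ with $[\![F']\!]=[\![F^+]\!]$.*

*Proof.* All words of $F^+$ have the same totals, and their reducts have pattern $e$. A closed update is an isolated vertex of the graph, so it contributes only to the closed update of a product. With Lemma 3(2), this gives for $w\in F^+$ and $b\in F$:

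$$\mathrm{core}(wb)=\mathrm{core}(\mathrm{core}(w)\,b),\qquad K(wb)=K(w)+K(\mathrm{core}(w)\,b).$$

Build a weighted graph whose vertices are a source and the cores of words in $F^+$. For each $b\in F$, add an edge of weight $K(b)$ from the source to $\mathrm{core}(b)$. For each core $c$ and each $b\in F$, add an edge of weight $K(cb)$ from $c$ to $\mathrm{core}(cb)$. The graph is finite by Lemma 4. It can be constructed by exploration, since equivalence of labels is decidable.

For a core $c$, let $K_c$ be the union of the sets $K(w)$ with $\mathrm{core}(w)=c$. By the two equations, $K_c$ is the union, over all paths from the source to $c$, of the sum of the weights on the path. State elimination expresses this set from the weights using $\cup$, $+$ and ${}^*$. It is therefore effectively definable by Lemma 2.

Let $F'$ consist of the cores $c$, with the closed update, if any, relabelled by $K_c$. The relation of a block distributes over unions in this label. Hence $[\![F']\!]=[\![F^+]\!]$ by Lemma 3(1). ∎

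**Theorem 1 (Decidability).** *The summary of a summable automaton is effectively definable. In particular, satisfiability is decidable for summable automata and for summable LTL$_f^{MT}$ formulas over linear arithmetic.*

*Proof.* Let $S$ consist of a zero and the triples $(p,e,q)$, where $p,q$ are states and $e$ is a reduced pattern. Put $(p,e,q)(q,e',q')=(p,ee',q')$, and let all other products be zero. Let $\tau$ map a transition from $p$ to $q$ with step $b$ to $(p,e,q)$, where $e$ is the pattern of $\mathrm{red}(b)$. By Lemma 3(2), $\tau^{-1}(p,e,q)$ is the set of paths from $p$ to $q$ whose reduct has pattern $e$.

For each $s=(p,e,q)$ and each $h$, we compute a finite set $F_{s,h}$ of reduced blocks of pattern $e$ with $[\![F_{s,h}]\!]=[\![L_{s,h}]\!]$. For $h=0$, take the reducts of the transitions in $L_{s,0}$. For $h+1$, take the union of:

- the set $F_{s,h}$;
- the blocks $\mathrm{red}(b_1b_2)$ with $b_1\in F_{s_1,h}$, $b_2\in F_{s_2,h}$ and $s_1s_2=s$;
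- the set given by Lemma 5 for $F_{s,h}$, if $ss=s$ and $L_{s,h}\ne\emptyset$.

In the last case $p=q$, $ee=e$, and $e$ is the pattern of the reduct of a loop. So $e$ is summable by Lemma 3(3), and Lemma 5 applies.

By Proposition 1, the summary is the union of the relations $[\![F_{s,\,9|S|}]\!]$ over all $s=(p,e,q)$ with $p$ initial and $q$ final. ∎

**Theorem 2 (Recognition).** *It is decidable whether an automaton, or a formula, is summable.*

*Proof.* Compute the image of $\tau$ by closing the images of the transitions under products. By Lemma 3(3), it suffices to check that $e$ is summable for each $(q,e,q)$ in this image.

For a given $e$, the occurrences and constraints of $e^{\mathbb Z}$ form finitely many copies of $\mathbb Z$, with edges only between equal or consecutive positions. Connectivity and infiniteness of sets are expressible in monadic second-order logic over $(\mathbb Z,<)$. Hence so are (S1) and (S2), and this logic is decidable [4]. For a formula, try all choices of accumulators. ∎

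We now compare summability with the earlier fragments. For (BL), we measure dependency paths on the words accepted by the automaton, in the manner of [13], and count a quantified formula as one literal.

**Proposition 2.** *Over linear arithmetic, all formulas in* (NCS), (FX), (BL), (MC) *and* (IPC) *are summable.*

*Proof.* Declare no accumulators, so that (S2) is void. In (NCS), every thread lies within one position.

Unfolding $\psi\,\mathsf U\,\chi$ repeats only $\psi$, and unfolding $\psi\,\mathsf R\,\chi$ repeats only $\chi$. Thus a first-order formula that occurs in no such argument appears boundedly often along any path, and so in no loop. In (FX), (MC) and (IPC), loops therefore contain only copies and comparisons.

Finally, suppose that a loop $u$ has an infinite thread. Threads are locally finite, so it contains arbitrarily long simple paths. Each of them reappears, with the same values, in an accepted word $\alpha u^n\gamma$ for large $n$. Hence the formula is not in (BL). ∎

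Example 1 shows that the inclusion is strict. Summable automata also cover integer counters $x_1,\dots,x_k$ with *nested zero tests*. Here each step, for some $j\ge0$, imposes $x_i=0\wedge x_i'=0$ for $i\le j$ and adds constants to the other counters. In a loop, the step with the largest $j$ cuts every thread, and there are no parameters.

Since Theorem 1 gives a definable relation, it also settles infinite traces.

**Corollary 1.** *It is decidable whether a summable automaton has an infinite run, with values in $\mathbb R$ and $\mathbb Z$, that visits a final state infinitely often.*

*Proof.* For a final state $q$, let $I_q$ be the set of assignments reachable at $q$, and let $R_q$ be the union of the relations of the loops at $q$. Both are effectively definable by Theorem 1, since changing the initial and final states creates no loop.

As $R_q$ is transitive, the required run exists if and only if, for some $q$, there are $a_0,a_1,\ldots\in I_q$ with $R_q(a_i,a_j)$ for all $i<j$. Either some $a\in I_q$ satisfies $R_q(a,a)$, which is decidable, or the $a_i$ are pairwise distinct. The existence of an infinite clique of distinct elements in a definable relation is decidable, by the elimination of Ramsey quantifiers in mixed linear arithmetic [1]. ∎

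## 5 Undecidable patterns

We now show that every violation of (S1) or (S2) can be exploited.

**Theorem 3 (Undecidability).** *Let $u$ be a word of step patterns that is not summable. Satisfiability is undecidable for automata with a single cycle whose pattern, up to tests, is a power of $u$. Here variables range over tuples, whose coordinates can be taken all integer or all real.*

Let $\sigma$ be the shift of $G(u^{\mathbb Z})$ by $|u|$ positions.

**Lemma 6.** *If $C$ is an infinite thread or a parameter, then $\sigma^mC=C$ for some $m\ge1$.*

*Proof.* Copies and constraints link only equal or consecutive positions, so $C$ has an occurrence at every position of some half-line. Hence $C,\sigma C,\dots,\sigma^{|V|}C$ all have an occurrence at a common position. That position has at most $|V|$ occurrences, so two of these shifts intersect, and therefore coincide. ∎

**Channels.** Give all variables the same sort, and label every constraint of $u^{\mathbb Z}$ by $\top$. We will add tests, and add conjuncts to labels, so that a vector is carried along a chosen path. Neither operation changes the pattern up to tests.

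A *slot* is a group of coordinates, at the same place in every variable. Let $v$ be a finite value. Reserve a slot for it, and call the content of this slot in $v$ its *payload*. We first let every constraint adjacent to $v$ refer to the payload.

A constraint can do so directly if its scope in the original step contains a port of $v$. The only other case is that $v=x^i$ for an accumulator $x$, and the constraint comes from the update of step $i-1$ or $i$, in which $x$ runs. Let $[a,b]\ni i$ be the maximal interval such that $x$ runs in steps $a,\dots,b-1$. It is finite because $x$ is not a total. In the reserved slot, impose the following.

- If $a<i$, test $x^a=0$ in step $a-1$, and require zero increments of $x$ in steps $a,\dots,i-2$. The increment in step $i-1$ then equals the payload.
- If $i<b$, test $x^b=0$ in step $b$, and require zero increments of $x$ in steps $i+1,\dots,b-1$. The increment in step $i$ then equals minus the payload.

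Now let $\rho=c_0,v_1,c_1,\dots,v_r,c_r$ be a path inside a thread. Reserve a separate slot for each $v_j$, and prepare it as above. For $0<j<r$, add to $c_j$ the condition that $v_j$ and $v_{j+1}$ have equal payloads. If $c_j$ is a comparison, this is an equality between coordinates, so it is permitted. We call the result a *channel* along $\rho$.

The channel forces all payloads to be one vector $z$, to which both $c_0$ and $c_r$ can refer. Conversely, it is satisfied for any $z$ by putting $z$ in the reserved slot of each $v_j$, and $0$ in that slot of every other value. All its conditions, and all occurrences of the $v_j$, lie in a finite *window* of positions.

**Repeating a channel.** Let $H$ exceed the number of periods that the window meets. Install channels along $\sigma^k\rho$ for $0\le k<M$, where channel $k$ uses the $(k\bmod H)$-th of $H$ disjoint sets of slots. Channels that share slots have disjoint windows. They can therefore carry arbitrary vectors $z_0,\dots,z_{M-1}$ independently.

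Let $w_M$ be the finite factor that contains all these windows, with a large fixed number of further periods on each side. Away from its ends, $w_M$ has period $H|u|$. Thus, as $M$ ranges over the sufficiently large multiples of $H$, the words $w_M$ form a language $\alpha\beta^*\gamma$. It is accepted by an automaton whose only cycle $\beta$ has pattern $u^H$ up to tests. This remains true after the periodic additions made below. The steps of $\alpha$ and $\gamma$ lie on no loop, so they may carry arbitrary constraints.

*Proof of Theorem 3.* We treat the two violations separately.

*Suppose (S1) fails.* Let $c$ be a general constraint or an update in an infinite thread. By Lemma 6, after replacing $u$ by a power, this thread contains a path $\rho$ from $c$ to $\sigma c$. Install channels along its shifts, with payloads of three coordinates. For $0<k<M$, the constraint $\sigma^kc$ can refer to both $z_{k-1}$ and $z_k$, and its label may be any formula.

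Take a deterministic two-counter machine, and encode its configurations as triples. Its successor function $\mathit{next}$, extended so that halting configurations are fixed, is definable with only integer or only real variables. Add the following conditions:

- to $c$, that $z_0$ is the initial configuration;
- to $\sigma^kc$ for $0<k<M$, that $z_k=\mathit{next}(z_{k-1})$;
- to $\sigma^Mc$, that $z_{M-1}$ is halting.

The automaton is satisfiable if and only if the machine halts, which is undecidable [22].

*Suppose (S2) fails.* Then $u$ has a total $g$ and a parameter $P$, and some thread contains a path $\rho$ from a constraint $c_0$ adjacent to $P$ to an update $c$. By Lemma 6 we may assume $\sigma P=P$.

By Matiyasevich's theorem [21], it is undecidable whether a finite system of equations of the forms

$$p_a=1,\qquad p_a+p_b=p_f,\qquad p_a\,p_b=p_f$$

has a solution $\bar p$ in $\mathbb N$. List the products as $p_{a_j}p_{b_j}=p_{f_j}$ for $1\le j\le J$. By adding equations $1\cdot p=p$, we may assume that every unknown occurs as some $p_{b_j}$.

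Store $\bar p$ in a slot of $P$ used for nothing else. Install channels along the shifts of $\rho$, and add to $\sigma^kc_0$ the equality $z_k=\bar p$. Then each update $\sigma^kc$ with $0\le k<M$ can refer to $\bar p$. If $c_0=c$, it does so directly and no channel is needed.

Give $g$ further coordinates $n_j,s_j$ for $1\le j\le J$, initialised to $0$ in $\alpha$. Each of these updates either leaves these coordinates unchanged, or chooses one $j$, adds $1$ to $n_j$ and $p_{a_j}$ to $s_j$, and leaves the others unchanged. Every other update leaves them all unchanged.

Let $y^i\in P$ be the occurrence read by $c_0$. A finite chain of copies joins it to $y^{i+|u|}$. With enough padding, the occurrences $y^{i+k|u|}$ for $0\le k\le M+H$ therefore belong to one value of $w_M$. The last of them comes after all the updates $\sigma^kc$ with $k<M$. At its position, which we place in $\gamma$, impose the linear equations of the system together with

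$$n_j=p_{b_j}\ \wedge\ s_j=p_{f_j}\qquad(1\le j\le J).$$

In any run, $n_j$ is the number of times $j$ was chosen, and $s_j=n_j\,p_{a_j}$. So an accepting run gives a solution in $\mathbb N$, even if the coordinates are real. Conversely, given a solution, take $M\ge\sum_jp_{b_j}$ and choose each $j$ exactly $p_{b_j}$ times. ∎

Theorems 1 and 3 together classify all restrictions on loop patterns.

**Corollary 2 (Dichotomy).** *Let $\mathcal U$ be a set of non-empty words of step patterns, closed under powers and cyclic shifts. Consider the automata over tuples of numbers all of whose loops have, up to tests, a pattern in $\mathcal U$. Their satisfiability problem is decidable if and only if every word in $\mathcal U$ is summable.*

## 6 Related work and conclusions

We have identified the loop patterns for which LTL$_f^{MT}$ over linear arithmetic is decidable, when variables may be tuples. The resulting fragment is recognisable and extends beyond finite memory.

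The closest work is [15], from which we take the dependency graph and the idea of restricting only iterated constraints. Bounded lookback originates in [12] and generalises the feedback freedom of Damaggio, Deutsch and Vianu [7]. Monotonicity and periodicity constraints go back to Demri and D'Souza [10] and Demri [9]. Felli et al. [12] also combine finiteness criteria by decomposing a system. These criteria rely on finite abstractions, whereas Lemma 4 isolates the one part of an iteration that is infinite and Lemma 5 computes it exactly.

Counters that are tested only boundedly often are well understood through reversal-bounded machines [19] and Parikh automata [20]. Piskac and Kuncak [23] studied the star operator in integer and mixed arithmetic. Haase and Zetzsche [18] related nested stars to integer counters with nested zero tests; this is the nearest precedent for our nested sums. We add their interaction with parameters, comparisons and bounded lookback, and determine which interactions are safe. Chen et al. [5] combine order comparisons with linear updates in register automata, with a focus on invariant and equivalence problems.

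Acceleration of difference and octagonal relations [6, 3] gives definable summaries for flat systems. It restricts the control structure and the labels, while we restrict the pattern. Using factorisation forests to pass from idempotents to all words is Simon's method [25]. The opposition between parameters and totals was suggested by the one between primal and dual treedepth in integer programming [11].

Our optimality result concerns patterns, and specific labels or a fixed number of coordinates can be decidable outside the fragment. For example, counters with non-negativity guards violate (S1), although they describe only Petri nets. Our patterns also link all accumulators that run together, even when one of them is idle. Refining the classification in these directions remains open. So does the complexity of the fragment, for which we prove no elementary bound. Finally, Lemma 5 suggests an acceleration rule to be used alongside the pruning rule of [15].

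## References

1. P. Bergsträßer, M. Ganardi, A. W. Lin, G. Zetzsche. Ramsey quantifiers in linear arithmetics. *POPL*, 2024.
2. F. Bouchy, A. Finkel, J. Leroux. Decomposition of decidable first-order logics over integers and reals. *TIME*, 2008.
3. M. Bozga, R. Iosif, F. Konečný. Fast acceleration of ultimately periodic relations. *CAV*, 2010.
4. J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.
5. Y.-F. Chen, O. Lengál, T. Tan, Z. Wu. Register automata with linear arithmetic. *LICS*, 2017.
6. H. Comon, Y. Jurski. Multiple counters automata, safety analysis and Presburger arithmetic. *CAV*, 1998.
7. E. Damaggio, A. Deutsch, V. Vianu. Artifact systems with data dependencies and arithmetic. *ACM Trans. Database Syst.* 37, 2012.
8. G. De Giacomo, M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. *IJCAI*, 2013.
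9. S. Demri. LTL over integer periodicity constraints. *Theor. Comput. Sci.* 360, 2006.
10. S. Demri, D. D'Souza. An automata-theoretic approach to constraint LTL. *Inf. Comput.* 205, 2007.
11. F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin, S. Onn. An algorithmic theory of integer programming. arXiv:1904.01361.
12. P. Felli, M. Montali, S. Winkler. Linear-time verification of data-aware dynamic systems with arithmetic. *AAAI*, 2022.
13. P. Felli, M. Montali, F. Patrizi, S. Winkler. Monitoring arithmetic temporal properties on finite traces. *AAAI*, 2023.
14. L. Geatti, A. Gianola, N. Gigante. Linear temporal logic modulo theories over finite traces. *IJCAI*, 2022.
15. L. Geatti, A. Gianola, N. Gigante, S. Winkler. Decidable fragments of LTL$_f$ modulo theories. *ECAI*, 2023. arXiv:2307.16840.
16. A. Gianola, M. Montali, S. Winkler. Monitoring data-aware temporal properties. arXiv:2605.14666.
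17. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
18. C. Haase, G. Zetzsche. Presburger arithmetic with stars, rational subsets of graph groups, and nested zero tests. *LICS*, 2019.
19. O. H. Ibarra. Reversal-bounded multicounter machines and their decision problems. *J. ACM* 25, 1978.
20. F. Klaedtke, H. Rueß. Monadic second-order logics with cardinalities. *ICALP*, 2003.
21. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
22. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
23. R. Piskac, V. Kuncak. Fractional collections with cardinality bounds, and mixed linear arithmetic with stars. *CSL*, 2008.
24. A. Pnueli. The temporal logic of programs. *FOCS*, 1977.
25. I. Simon. Factorization forests of finite height. *Theor. Comput. Sci.* 72, 1990.
26. V. Weispfenning. Mixed real-integer linear quantifier elimination. *ISSAC*, 1999.
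27. S. Winkler. First-order LTL$_f$ synthesis with lookback. arXiv:2508.18149.

## A Proofs

**Proof of Lemma 2.** Every definable subset of $\mathbb R^n$ is effectively a finite union of sets $Z+P$, where $Z\subseteq\mathbb Z^n$ is Presburger definable and $P\subseteq[0,1)^n$ is definable in linear real arithmetic [2, 26]. Each $Z$ is effectively a finite union of linear sets [17]. Each $P$ is effectively a finite union of convex sets given by strict and non-strict linear inequalities.

Since $(X\cup Y)^*=X^*+Y^*$, it suffices to consider

$$X=a+\mathbb Nq_1+\dots+\mathbb Nq_r+P,\qquad P=\{z\mid Az\le c,\ A'z<c'\}.$$

By convexity, the sum of $m\ge1$ copies of $P$ is $mP=\{z\mid Az\le mc,\ A'z<mc'\}$. Thus $X^*$ consists of $0$ and the vectors $ma+\sum_ik_iq_i+z$, with integers $m\ge1$ and $k_i\ge0$ and with $z\in mP$. All these conditions are linear in $m$, the $k_i$ and $z$. ∎

**Proof of Lemma 3.** Let $w=b_0\cdots b_{n-1}$.

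(1) Restriction preserves the relation of each block. A total then occurs only in the equations that give its increments, and eliminating its intermediate occurrences adds up these equations. Each inner value occurs in at most one cell, so its existential quantifier can be moved onto that cell. Fusion preserves the relation by definition.

(2) Put $W=w_1ww_2$ and $S=\mathrm{run}(W)$. Suppose first that $\mathrm{run}(w)=S$. The inner values of $w$ are inner values of $W$, so each cell of $w$ lies in a cell of $W$. Hence the first stage of reducing $w$ performs part of the first stage of reducing $W$.

The second stage for $w$ fuses cells with equal kind and scope. Two such cells either have a common neighbour that is inner in $W$, and so lie in one cell of $W$, or they are themselves cells of $W$ with equal kind and scope. In both cases they are also fused when $W$ is reduced. Fusion is associative and commutative, and it commutes with quantifying a value that is absent from the other constraints. So the two results agree.

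Now suppose that $\mathrm{run}(w)\supsetneq S$, and write $w|_S$ for the word of blocks $b_i|_S$. By definition, replacing $w$ by $w|_S$ does not change $G(W)$. By the first case, it is therefore enough to prove

$$\mathrm{red}(w|_S)=\mathrm{red}\big(\mathrm{red}(w)|_S\big).$$

In $w|_S$, the updates of each $b_i$ are fused into one constraint. It is adjacent to $x^i$ and $x^{i+1}$ for every $x\in\mathrm{run}(w)\setminus S$. For $0<i<n$, the occurrence $x^i$ is an inner value with no other neighbours than the two such constraints beside it. Thus all cells of $w$ that contain an update merge into one cell, and the other cells are unchanged. Eliminating $x^1,\dots,x^{n-1}$ equates $x^n-x^0$ with the sum of the increments of $x$. This is exactly the effect of restricting $\mathrm{red}(w)$ to $S$.

(3) The words $w$ and $\mathrm{red}(w)$ have the same totals. The values of $G(\mathrm{red}(w)^{\mathbb Z})$ correspond to the values of $G(w^{\mathbb Z})$ that have an occurrence at a multiple of $n$. All other values are finite, and the correspondence preserves infiniteness. So the parameters are the same.

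Apart from discarding isolated inner values, the first stage contracts finite connected sets, which contain no parameter, to single constraints. Each new constraint has the greatest kind present in its set. This preserves whether a thread is infinite, whether it contains a non-comparison or an update, and whether it is adjacent to a parameter.

The second stage identifies constraints with the same kind and neighbours. They either lie in one thread already, or each forms a thread by itself with the same properties. Hence (S1) and (S2) hold for $w$ exactly when they hold for $\mathrm{red}(w)$. ∎
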